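\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Efficient Equilibria and a Half-Range Barrier in the
Lowest Unique Positive Integer Game with Many Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The symmetric equilibrium of the $n$-player lowest unique positive integer
game is not uniform and sometimes produces no winner, which has been read as
a social dilemma. We determine how much of this survives when players may
use different strategies. For every sufficiently large $n$, we construct a
Nash equilibrium in which somebody always wins and every player earns
strictly more than in any symmetric equilibrium. We then find all limiting
distributions, on the scale $n$, of the winning number in equilibria where
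every player earns $(1+o(1))/n$. Such an equilibrium can be asymptotically
uniform on the lower half of the range $1,\ldots,n$, and we prove that one
half cannot be exceeded.
\end{abstract}

\section{Introduction}

Players who compete for one prize may still have a common interest, namely
that the prize should not be wasted. This is typical of games that reward a
player for avoiding the others, such as the minority game~\cite{minor}. It
is then natural to ask how close self-interested play can come to what the
group would have chosen.

In the {\em lowest unique positive integer} (LUPI) game~\cite{zeng}, each of
$n\ge3$ players names one of the numbers $1,\ldots,n$, and the smallest
number named exactly once earns its owner a point. Baek and
Bernhardsson~\cite{baek} derived the exact equations for a symmetric Nash
equilibrium (NE) and solved them for $n\le12$. They showed that the solution
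cannot be uniform, and found that it pays less than the uniform strategy,
which comes close to the upper limit $1/n$. They concluded that the game is
a social dilemma. Large populations were studied in
Refs.~\cite{ostling,pigolotti} by making the number of players Poisson with
mean $n$. In that model, with an unbounded range, nobody wins with
probability $1/(n+1)$, and only about $n/\ln n$ numbers are effectively
used~\cite{pigolotti}.

Much less is known when players use different strategies. It is easy to
guarantee a winner by giving everything to one player: she names $1$ and all
the others name $2$. The closest earlier result is due to
Flitney~\cite{flitney}. For $n=4$, he observed that if three players mix
equally between $1$ and $2$ and the fourth names $3$, then we have a NE in
which everybody earns $1/4$. He remarked that there is no simple analogue
for $n>4$. We borrow from this example the idea of one player waiting above
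all the others.

We prove two things. First, for all sufficiently large $n$ the loss can be
removed completely. There is a NE that always has a winner and pays everybody
at least $1/n-O((\ln n)^2/n^3)$, whereas every symmetric NE pays
$1/n-(1+o(1))/n^2$ (Theorem~\ref{th:pareto}). Second, among equilibria that
pay everybody $(1+o(1))/n$, play can be asymptotically uniform on
$1,\ldots,n/2$ but on no larger fraction of the range. The obstruction is an
inequality valid for every NE (Theorem~\ref{th:barrier}), and we determine
all limiting shapes of these equilibria (Theorem~\ref{th:shape}). All the
equilibria are exact, and the number of players is not random.

\section{Equilibrium}

Let player $i$ choose $k$ with probability $\sigma_i(k)$, independently of
the others, and let $W_i$ be her probability of winning. We call a number a
{\em singleton} if exactly one player chooses it. Let $Y$ be the winning
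number, with $Y=0$ if there is none, and write $L=\ln n$. In a NE, every
number used by player $i$ pays her $W_i$, so
\begin{equation}
\Pr(Y=k)=\sum_i\sigma_i(k)W_i\qquad(1\le k\le n).
\label{eq:law}
\end{equation}
We call a sequence of NE's with $n\to\infty$ {\em fair} if
$\max_i|nW_i-1|\to0$. Along a fair sequence, Eq.~(\ref{eq:law}) shows that
the law of $Y$ agrees with the average strategy $n^{-1}\sum_i\sigma_i$ up to
$o(1)$ in total variation.

\paragraph{The barrier.}
Take any NE and any $k\le n/2$. Let $E_k$ be the event that $k$ is empty and
there is no singleton below $k$. At most $2(k-1)$ players sit on numbers
below $k$ that are chosen exactly twice. On $E_k$, any other player would win
by moving alone to $k$, because her departure creates no singleton below $k$.
Adding the equilibrium inequalities of all players gives
\[
(n-2k+2)\Pr(E_k)\le\sum_iW_i\le1 .
\]
Hence the number $V$ of indices $k\le n/2$ for which $E_k$ occurs satisfies
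\begin{equation}
\E V\le\sum_{j\le n/2}\frac1{2j}\le\frac{1+L}2 .
\label{eq:V}
\end{equation}
Let $U$ be the number of players above $n/2$. If $Y>n/2$, each $k\le n/2$
either is counted by $V$ or holds at least two players, so $U\le1+2V$. Since
$U$ is a sum of independent indicators, its variance is at most $\E U$. When
$\E U>0$, the inequalities of Chebyshev and Markov give
\[
\Pr(Y>n/2)\le\Pr\Big(U<\frac{\E U}2\Big)+\Pr\Big(1+2V\ge\frac{\E U}2\Big)
\le\frac{8+2L}{\E U}.
\]
On the other hand, $\Pr(Y>n/2)\le\E U\cdot\max_iW_i$ by Eq.~(\ref{eq:law}),
which also covers the case $\E U=0$. Multiplying the two bounds proves the
following.

\begin{theorem}\label{th:barrier}
For every $n\ge3$, every NE satisfies
\[
\Pr(Y>n/2)^2\le(8+2\ln n)\max_iW_i .
\]
\end{theorem}

Some dependence on the payoffs is needed. For example, if $n$ is odd, two
players on each of $1,\ldots,(n-1)/2$ and one player on $n$ form a NE with
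$Y=n$.

Now suppose that the law of $Y/n$ converges weakly to $\mu$ along a fair
sequence, and let $b$ be the largest point in the support of $\mu$.
Theorem~\ref{th:barrier} gives $b\le1/2$. Fix $0\le x<y<b$, and let $U'$ count
the players in $(xn,yn]$. The event $Y>yn$ has probability bounded away from
zero, and on it $U'\ge2((y-x)n-1-V)$. Both $V/n$ and $(U'-\E U')/n$ tend to
zero in probability, so $\E U'/n\ge2(y-x)-o(1)$. By Eq.~(\ref{eq:law}) and
weak convergence, $\mu([x,y])\ge2(y-x)$. Letting $y$ increase to $b$, we
conclude that
\begin{equation}
b\le\tfrac12,\qquad\mu([0,b])=1,\qquad
\mu([x,y])\ge2(y-x)\quad(0\le x\le y\le b).
\label{eq:shape}
\end{equation}
We will see that there is no other restriction.

\paragraph{The construction.}
Fix $0<\delta<1$. Select $M\ge0$ of the numbers $2,\ldots,n-1$ as
{\em homes}, and call the other numbers in $1,\ldots,n-1$ {\em common}. A
common number is {\em low} if it lies below some home, and {\em high}
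otherwise. Let $\ell$ be the number of low numbers. We assume only that
\begin{equation}
2M+\ell L\le(1-\delta)n .
\label{eq:layout}
\end{equation}
From now on $n$ is large. All implied constants and $o(\cdot)$ terms depend
only on $\delta$, and $\asymp$ means equality up to such constants. The high
numbers form an interval $g,\ldots,n-1$ with at least $n/2-1$ elements.

We give the players three roles and restrict their strategies as follows:
\begin{itemize}
\item One {\em sentinel} always chooses $n$.
\item Each home $h$ belongs to a {\em pair} of players. Each of them may use
$h$ and the common numbers below $h$, but may leave $h$ with probability at
most $\eta=3/(\delta^2n)$.
\item The remaining $N=n-1-2M\ge\delta n-1$ players form the {\em crowd},
and may use any distribution on the common numbers.
\end{itemize}
Consider profiles in which the whole crowd uses one strategy $\vec p$ and the
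two members of each pair use the same strategy. These profiles form a compact
convex set. The restricted best replies of one representative of each group
form a correspondence with nonempty convex values and closed graph, so it has
a fixed point by Kakutani's theorem~\cite{kakutani}. We call any such fixed
point a {\em restricted equilibrium}. Fix one, and let $\varepsilon_h$ be the
probability with which each owner of $h$ leaves home. Our aim is to show that
nobody gains when the restrictions are lifted. The number $n$ is always a
singleton, so the payoffs add up to one.

Put $m=N-1$ and $\lambda_k=mp_k$. Let us imagine that all the pairs take part,
together with $r$ players who use $\vec p$. For a common number $k$, let
$c_k(r)$ be the probability that $k$ is empty and there is no singleton below
it. The number $k$ pays $c_k(m)$ to a crowd player, and would pay $c_k(m+1)$
to the sentinel. We write $u=\max_kc_k(m)$ for the payoff of a crowd player
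and $Q$ for that of the sentinel.

\paragraph{First estimates.}
With probability at least $(1-\eta)^n\ge\kappa$, where
$\kappa=\kappa(\delta)>0$, all pairs stay at home. Thus $u\ge\kappa u'$, where
$u'$ is the best payoff of a common number against $m$ crowd players alone.

Suppose that $u'<1/(2N)$. Then the $N$ crowd players, playing alone, produce
no singleton with probability at least $1/2$. Also $(1-p_1)^m\le u'$, so
$Np_1\to\infty$, and at least three of them choose $1$ with probability
$1-o(1)$. When both events occur, at most $N/2$ of the $n-1-M\ge N$ common
numbers are occupied, and each player on $1$ would win by moving alone to an
empty one. Summing over the players the payoff of a uniformly random common
number gives $Nu'\ge3\cdot\frac12\cdot(\frac12-o(1))$, a contradiction. So
$u\ge\kappa/(2N)$. Moreover, $p_k>0$ implies
$u=c_k(m)\le(1-p_k)^m\le e^{-\lambda_k}$. We have obtained
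\begin{equation}
\frac{\kappa}{2N}\le u\le\frac1N,\qquad\lambda_k\le L+O(1)\le2L .
\label{eq:apriori}
\end{equation}

\paragraph{Changing the size of the crowd.}
The sentinel faces one more crowd player than a member of the crowd does, and
her incentives depend on this small difference. We measure it by the method of
analytic de-Poissonization~\cite{jacquet}, proving the estimate that we need.

Let $k$ be common, and let $I\subseteq\{k,k+1\}$ be a possibly empty set of
common numbers. With all the pairs and $r$ crowd players, let $f(r)$ be the
probability that there is no singleton below $k$ and nobody in $I$. Sums and
products over $j$ will run over common numbers. Define
\[
t_j=-\ln(1-\lambda_je^{-\lambda_j}),\qquad T_k=\sum_{j<k}t_j,\qquad
T=\sum_jt_j,\qquad\lambda_I=\sum_{j\in I}\lambda_j,
\]
and note that $\lambda_je^{-\lambda_j}\le t_j\le2\lambda_je^{-\lambda_j}<1$.

If $r$ has the Poisson law $\pi_r=e^{-m}m^r/r!$, the numbers of crowd players
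on the common numbers are independent Poisson variables with means
$\lambda_j$. Conditioning on the choices of the pairs, we get
\begin{align}
\sum_{r\ge0}\pi_rf(r)z^r&=e^{m(z-1)}A(z)B(z),\label{eq:gf}\\
A(z)&=e^{-\lambda_Iz}\prod_{j<k}(1-\lambda_jze^{-\lambda_jz}),\qquad
B(z)=\E\Big[1_G\prod_{j<k}\beta_j(z)\Big].\nonumber
\end{align}
Here $G$ is the event that no home below $k$ is a singleton and no pair member
is in $I$. The factor $\beta_j(z)$ equals
\[
1,\qquad\frac{1-e^{-\lambda_jz}}{1-\lambda_jze^{-\lambda_jz}},\qquad
\text{or}\qquad\frac1{1-\lambda_jze^{-\lambda_jz}},
\]
according as $j$ holds zero, one, or more pair members. Without pairs and with
$I=\{k\}$, Eq.~(\ref{eq:gf}) is the generating function of the payoff formula
of Ref.~\cite{baek}, and $A(1)$ is the Poisson payoff of
Refs.~\cite{ostling,pigolotti}.

On the disc $|z-1|\le1/(10L)$, Eq.~(\ref{eq:apriori}) gives
$|\lambda_jze^{-\lambda_jz}|\le1.35\,\lambda_je^{-\lambda_j}<1/2$, and hence
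$|\beta_j(z)|\le4$. If $J$ pair members leave home, at most $J$ of the
$\beta_j$ differ from $1$. Therefore, on this disc,
\[
|B(z)|\le\E\,4^J\le(1+3\eta)^n=O(1),\qquad\text{while}\quad B(1)\ge\kappa .
\]
Apply Eq.~(\ref{eq:gf}) at $z=1$, with $k$ the largest number used by the
crowd and $I=\{k\}$. This gives $\pi_mu=O(e^{-T})$. Since
$\pi_m\asymp n^{-1/2}$ and $u\asymp1/n$, it follows that
\begin{equation}
T\le2L .
\label{eq:T}
\end{equation}

We return to general $k$ and $I$, for which we now know that
$A(1)B(1)\ge\kappa n^{-6}$. On the same disc,
\[
\frac{A'(z)}{A(z)}=-\lambda_I+\sum_{j<k}
\frac{\lambda_j(\lambda_jz-1)e^{-\lambda_jz}}{1-\lambda_jze^{-\lambda_jz}}
=O(L+LT)=O(L^2).
\]
Thus $R(z)=A(z)B(z)/(A(1)B(1))$ is bounded for $|z-1|\le L^{-2}$. By Cauchy's
estimates, for $|z-1|\le L^{-2}/2$ we have
\begin{equation}
R(z)=1+a(z-1)+a'(z-1)^2+O(L^6|z-1|^3),
\label{eq:taylor}
\end{equation}
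with $a=O(L^2)$ and $a'=O(L^4)$. Cauchy's estimate on the larger disc gives
$B'(1)/B(1)=O(L)$. The $j$th term in $A'(1)/A(1)$ is
$(\lambda_j-1)(e^{t_j}-1)=\lambda_jt_j+O(t_j)$, because $\lambda_jt_j$ is
bounded. Hence
\begin{equation}
a=\sum_{j<k}\lambda_jt_j+O(L).
\label{eq:a}
\end{equation}

We extract the coefficient of $z^r$ in Eq.~(\ref{eq:gf}) by integrating over
$|z|=1$, for $r=m+s$ with $|s|\le2L^2$. Consider first the arc where
$|z-1|>L^{-2}/2$, on which $1-\operatorname{Re}z\ge\rho=L^{-4}/8$. Given the
choices of the pairs, the generating function is $1_G$ times a product over
the common numbers. The factor of $j$ is one of
\[
e^{\lambda_j(z-1)},\qquad e^{-\lambda_j},\qquad
e^{\lambda_j(z-1)}-\lambda_jze^{-\lambda_j},\qquad
e^{\lambda_j(z-1)}-e^{-\lambda_j}.
\]
The first three have modulus at most $e^{-\lambda_j\rho}(1+2t_j)$. The last
has modulus at most $2e^{-\lambda_j\rho}$ and occurs at most $J$ times. So the
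generating function is at most $e^{-m\rho+2T}\,\E\,2^J$ in modulus, and
$e^{m(z-1)}R(z)=O(e^{-\sqrt n})$ on this arc. The same bound holds with $R$
replaced by the quadratic polynomial in Eq.~(\ref{eq:taylor}).

On the other arc we use $|e^{m(z-1)}|=e^{-m|z-1|^2/2}$, so that the remainder
in Eq.~(\ref{eq:taylor}) contributes $O(L^6m^{-2})$ to the integral. The
quadratic polynomial, integrated over the whole circle, contributes exactly
\[
\pi_r\Big(1+\frac{as}m+\frac{a'(s^2-r)}{m^2}\Big).
\]
Since $\pi_r\asymp m^{-1/2}$, we find
$f(m+s)=A(1)B(1)\big(1+(as-a')/m+O(L^6m^{-3/2})\big)$. In particular,
uniformly in $k$ and $I$,
\begin{equation}
f(m)\asymp e^{-\lambda_I-T_k},\qquad
\frac{f(m+s)}{f(m)}=1+\frac{as}m+O(n^{-4/3})\quad(|s|\le2L^2).
\label{eq:key}
\end{equation}
For $I=\{k\}$ we have $f(m)=c_k(m)\le u\asymp1/n$, with $c_k(m)=u$ if
$p_k>0$. Therefore
\begin{equation}
\lambda_k+T_k\ge L-O(1)\ \text{ for all common }k,\qquad
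\lambda_k+T_k=L+O(1)\ \text{ if }p_k>0 .
\label{eq:profile}
\end{equation}

\paragraph{The pairs.}
We first show that nobody earns more than $(1+o(1))u$. At most $n/4$ numbers
have $\lambda_k>4$, so at least $n/4-1$ high numbers have
$\lambda_k\le e^4t_k$. By Eq.~(\ref{eq:T}), some high number $k_0$ has
$\lambda_{k_0}=O(L/n)$. The sentinel wins only if there is no singleton below
$n$. Distinguishing whether $k_0$ holds zero, two, or at least three players,
and using Eq.~(\ref{eq:key}), we get
\begin{align}
Q&\le c_{k_0}(m+1)+\binom N2p_{k_0}^2c_{k_0}(m-1)+\binom N3p_{k_0}^3\nonumber\\
&=c_{k_0}(m+1)+O(L^3/n^3)\le(1+o(1))u .\label{eq:Qupper}
\end{align}

Next, let $v_h$ be the best payoff that an owner of $h$ can get from a common
number $k<h$. When she stays at home, she does not affect the event defining
$c_k(m+1)$. Hence $(1-\eta)v_h\le\max_kc_k(m+1)$, so $v_h\le(1+o(1))u$. If
$\varepsilon_h=0$, she earns nothing. If $\varepsilon_h>0$, her home pays at
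most $v_h$, since otherwise she would never leave it. In both cases she earns
at most $v_h$. The payoffs add up to one, so $nu\ge1-o(1)$.

By Eqs.~(\ref{eq:layout}) and (\ref{eq:apriori}), the expected number of crowd
players on high numbers is at least $N-\ell L-o(n)\ge(\delta-o(1))n$. Let $S$
be the probability that there is no singleton below the first high number
$g$. It is at least the probability that a crowd player wins on a high number,
so
\[
S\ge(\delta-o(1))nu\ge\delta-o(1).
\]
Equation~(\ref{eq:key}) with $k=g$ and $I=\emptyset$ gives
$S\asymp e^{-T_g}$. Together with Eqs.~(\ref{eq:apriori}) and
(\ref{eq:profile}), this yields
\begin{equation}
T_k=O(1),\qquad\lambda_k=L+O(1)\qquad\text{for all common }k\le g .
\label{eq:low}
\end{equation}
In particular $p_1>0$. The number $1$ therefore pays a pair member at least
$c_1(m+1)=(1-p_1)u$, and so $v_h=(1+o(1))u$.

We can now show that $0<\varepsilon_h<\eta$. If $\varepsilon_h=0$, the home
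pays $0<v_h$, and its owners would prefer to leave. Suppose that
$\varepsilon_h=\eta$. A pair member wins at home if her partner leaves and
there is no singleton below $h$. The players outside the pair produce no
singleton below $h$ with probability at least $S-2\eta$. A departing partner
creates one only by landing on an empty low number, which has probability
$O(1/n)$ by Eq.~(\ref{eq:low}). So the home pays at least
\[
\eta(\delta-o(1))=\frac{3-o(1)}{\delta n}\ge(3-o(1))u>v_h ,
\]
and its owners would prefer to stay. Thus $0<\varepsilon_h<\eta$. It follows
that the home pays exactly $v_h$, and that this is the payoff of its owners.

No other deviation helps them. To win above her home, a pair member needs her
partner to leave and needs no singleton below $h$, and then she would also
have won at home. For any player, the home of another pair pays at most
$\eta^2=o(u)$. The number $n$ pays nothing to anybody but the sentinel. Hence
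the pairs and the crowd play best replies in the unrestricted game.

\paragraph{The sentinel.}
Let $k$ and $k+1$ be high, and take $f$ with $I=\{k,k+1\}$. No pair member
uses these numbers. The cases in which both are empty cancel in
$c_{k+1}(r)-c_k(r)$, which leaves
\begin{equation}
c_{k+1}(r)-c_k(r)=\sum_{s=2}^r\binom rs(p_k^s-p_{k+1}^s)f(r-s)
-rp_{k+1}f(r-1).
\label{eq:diff}
\end{equation}
By Eq.~(\ref{eq:key}), $f(m-1)$ and $f(m-2)$ are positive. If $p_k>0$ and
$p_{k+1}=0$, Eq.~(\ref{eq:diff}) gives $c_{k+1}(m)>c_k(m)=u$, which is
impossible. Starting from Eq.~(\ref{eq:low}), we see that the crowd uses every
common number. So Eq.~(\ref{eq:diff}) vanishes at $r=m$, and this forces
$p_{k+1}<p_k$.

The point is that one extra opponent breaks this tie in favor of the larger
number. Divide Eq.~(\ref{eq:diff}) by $rf(r-1)$, and write the result as
\[
\Delta(r)=\sum_{s=2}^rd_s(r)-p_{k+1},\qquad
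d_s(r)=\frac1r\binom rs(p_k^s-p_{k+1}^s)\frac{f(r-s)}{f(r-1)}\ge0 .
\]
For $2\le s\le L^2$, the terms linear in $a$ from Eq.~(\ref{eq:key}) cancel in
the ratio
\begin{align*}
\frac{d_s(m+1)}{d_s(m)}
&=\frac m{m+1-s}\cdot\frac{f(m+1-s)f(m-1)}{f(m-s)f(m)}\\
&=\frac m{m+1-s}\big(1+O(n^{-4/3})\big)\ge1+\frac1{2m}.
\end{align*}
For larger $s$, we use
$p_k^s-p_{k+1}^s\le sp_k^{s-2}(p_k^2-p_{k+1}^2)$, $f\le1$ and
$1/f(m-2)=O(n^6)$ to obtain
\[
\sum_{s>L^2}\frac{d_s(m)}{d_2(m)}
\le O(n^6)\sum_{s>L^2}\frac{(2L)^{s-2}}{(s-1)!}=o(1/n).
\]
These are relative bounds, so they hold however small $p_k$ is. Since
$\Delta(m)=0$, they give
\[
\Delta(m+1)\ge d_2(m)\Big(\frac1{2m}-o(1/n)\Big)>0 .
\]
Thus $c_k(m+1)$ increases along the high numbers. Also $c_{n-1}(m+1)\le Q$,
because the sentinel wins at $n$ whenever she would have won at $n-1$. So no
high number is better for her than $n$, and Eq.~(\ref{eq:Qupper}) gives
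$Q=c_{n-1}(m+1)+O(L^3/n^3)$.

It remains to compare $Q$ with the low numbers. By Eq.~(\ref{eq:profile}),
$\lambda_j=L-T_j+O(1)$ for every common $j$. Moreover,
$2\sum_{j<k}T_jt_j=T_k^2-\sum_{j<k}t_j^2=T_k^2+O(L)$. Equations~(\ref{eq:a})
and (\ref{eq:key}) therefore give
\[
\frac{c_k(m+1)}u=1+\frac{LT_k-T_k^2/2+O(L)}m .
\]
For low $k$, this is $1+O(L)/m$ by Eq.~(\ref{eq:low}). For $k=n-1$, we have
$\lambda_{n-1}\le\lambda_{k_0}=o(1)$, so $T_{n-1}=L+O(1)$ and
\begin{equation}
\frac Qu=1+\frac{L^2+O(L)}{2m}.
\label{eq:Q}
\end{equation}
The sentinel thus prefers $n$ to every low number, and also to the homes,
which pay her $o(u)$. We have a NE. All its payoffs are $(1+o(1))u$ and add up
to one, so $u=(1+o(1))/n$.

Finally, at most $n/\sqrt L$ high numbers have $\lambda_k\ge\sqrt L$, and they
come first because $p_k$ decreases along the high numbers. The other high
numbers satisfy $\sum\lambda_k\le e^{\sqrt L}T=o(n)$. To summarize, we have
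proved the following.

\begin{proposition}
Fix $0<\delta<1$. For $n\ge n_0(\delta)$ and any choice of homes satisfying
Eq.~(\ref{eq:layout}), restricted equilibria exist, and each of them is a NE
of the LUPI game. It always has a winner, pays every player $(1+o(1))/n$, and
satisfies Eq.~(\ref{eq:Q}). In expectation, $O(1)$ pair members leave home,
each low number holds $L+O(1)$ crowd players, and $o(n)$ players choose
numbers above $g+n/\sqrt L$.
\end{proposition}

\paragraph{Removing the loss.}
Take $M=0$ and $\delta=1/2$. The sentinel does not affect the payoffs of the
numbers $1,\ldots,n-1$, so the restricted equilibria are exactly the symmetric
NE's of the $(n-1)$-player game with a sentinel added. Write $Q=(1+\gamma)u$,
where $\gamma=(L^2+O(L))/(2n)$ by Eq.~(\ref{eq:Q}). Then $(n-1)u+Q=1$ gives
\[
u=\frac1{n+\gamma},\qquad Q=\frac{1+\gamma}{n+\gamma}.
\]
The formula for $u$, with $n+1$ in place of $n$, also gives the payoff of
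every symmetric NE of the $n$-player game. This proves our second result.

\begin{theorem}\label{th:pareto}
Let $n$ be sufficiently large. Let $n-1$ players use any symmetric NE of the
$(n-1)$-player LUPI game, and let the last player choose $n$. This is a NE of
the $n$-player game, and it always has a winner. The first $n-1$ players and
the last player earn, respectively,
\[
u=\frac1n-\frac{(\ln n)^2+O(\ln n)}{2n^3},\qquad
Q=\frac1n+\frac{(\ln n)^2+O(\ln n)}{2n^2}.
\]
Both are strictly larger than the payoff $w$ of any symmetric NE of the
$n$-player game, which satisfies
\[
\frac1w=n+1+\frac{(\ln n)^2+O(\ln n)}{2n}.
\]
\end{theorem}

The assumption that $n$ is large cannot simply be dropped. For example, for
$n=4$ the crowd would use $(2\sqrt3-3,\,2-\sqrt3,\,2-\sqrt3)$~\cite{flitney}.
The sentinel would earn $\sum_kp_k^3\approx0.138$, whereas the number $1$
would pay her $(1-p_1)^3\approx0.154$.

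\paragraph{Reaching the barrier.}
A probability measure $\mu$ satisfying Eq.~(\ref{eq:shape}) is the sum of the
measure with density $2$ on $[0,b]$ and a nonnegative measure $\nu$ of mass
$1-2b$ on $[0,b]$. Suppose first that $\nu$ consists of an atom of mass
$\nu_*>0$ at $b$ and finitely many atoms of masses $\nu_\alpha$ at points
$x_\alpha<b$. After the common number $1$, place $M=\lfloor bn\rfloor$
consecutive homes. For each $\alpha$, insert a block of
$\lfloor\nu_\alpha n/L\rfloor$ common numbers after the first
$\lfloor x_\alpha n\rfloor$ homes. Then $2M+\ell L\le(1-\nu_*)n+L$, so the
Proposition applies with $\delta=\nu_*/2$.

The blocks have total length $o(n)$. On the scale $k/n$, the pairs therefore
contribute the density $2$ on $[0,b]$ to the limit of the average strategy.
Each block contributes the atom $\nu_\alpha$ at $x_\alpha$, and the remaining
mass concentrates at $b$. By Eq.~(\ref{eq:law}), the law of $Y/n$ tends to
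$\mu$.

Every $\mu$ satisfying Eq.~(\ref{eq:shape}) is a weak limit of measures
$\mu_q$ of this special form. Indeed, if $b<1/2$ we approximate $\nu$ by
finitely many atoms, including one at $b$. If $b=1/2$, we take
$b_q\uparrow1/2$ and a single atom at $b_q$. Choose $n_1<n_2<\cdots$ such
that, for $n\ge n_q$, the construction for $\mu_q$ gives a NE with
$\max_i|nW_i-1|\le1/q$ and with the law of $Y/n$ within L\'evy distance $1/q$
of $\mu_q$. Using this NE for $n_q\le n<n_{q+1}$ gives a fair sequence with
limit $\mu$. We showed above that Eq.~(\ref{eq:shape}) is necessary, so the
classification is complete.

\begin{theorem}\label{th:shape}
A probability measure $\mu$ on $[0,1]$ is the weak limit of the law of $Y/n$
along a fair sequence of NE's if and only if it satisfies
Eq.~(\ref{eq:shape}) for some $b\ge0$. Every such $\mu$ is attained by a fair
sequence, defined for all sufficiently large $n$, in which there is always a
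winner. The same statements hold for the average strategy on the scale $k/n$.
In particular, for $b>0$, the uniform distribution on $[0,b]$ is attained if
and only if $b\le1/2$.
\end{theorem}

\section{Discussion}

For large $n$, the loss found in Ref.~\cite{baek} is a consequence of
requiring a common strategy. A symmetric NE wastes the prize with probability
$(1+o(1))/n$. Giving one player a different role removes the waste, benefits
everybody, and needs no enforcement. The total payoff is then $1$, which even
the uniform strategy does not reach. The failure of uniformity is more robust.
Equilibria with asymptotically equal shares $1/n$ can spread far beyond the
$n/\ln n$ numbers of the Poisson solution, and their shape need not be
decreasing, but they stop at half of the range.

Our results are asymptotic, apart from Theorem~\ref{th:barrier}, and we have
not determined how large $n$ must be. The constructions also assume that the
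roles have been agreed on, a difficulty already noted in Ref.~\cite{flitney},
and we make no claim that learning would lead to them. Finally, the crowd in
Theorem~\ref{th:pareto} still falls short of $1/n$ by about
$(\ln n)^2/(2n^3)$. We leave open whether, for large $n$, some NE pays every
player exactly $1/n$, as Flitney's example does for $n=4$.

\end{document}
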